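# Escaping Spurious Minima in Federated Learning with a Decaying Number of Local SGD Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated Averaging (FedAvg) trains a shared model by alternating $K$ steps of Stochastic Gradient Descent (SGD) on each client with model averaging. Mills, Hu and Min showed empirically that decaying $K$ improves the trained model, and left open which schedule is optimal for nonconvex objectives. We answer this question for smooth clients that are convex until their loss comes within $\nu$ of its lowest level, and arbitrary from there on. The average of such objectives can have spurious minima whose height is an arbitrarily large multiple of $\nu$. We prove that unmodified FedAvg with an explicit decaying schedule ends within $\tilde{\mathcal O}(B\nu+(\zeta^2D^2\nu)^{1/3})$ of the *global* minimum in any dimension, where $B$ and $\zeta$ measure heterogeneity and $D$ is the initial distance. Up to one logarithmic factor, no server that sees only averaged updates at finite precision can do better in fewer than exponentially many rounds. The decay is necessary. With a fixed $K$ and learning rate, every such server is polynomially worse, and FedAvg itself is polynomially worse if $K$ falls too abruptly or too slowly.

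**Index Terms**—Federated Learning, Local SGD, Global Optimisation, Lower Bounds.

## 1 Introduction

Federated Learning (FL) trains a model on data that stays with its owners. Its standard algorithm is FedAvg [2], in which clients take $K$ steps of SGD with learning rate $\eta$ and a server averages their models. Setting $K=1$ gives distributed SGD (dSGD). Larger values save communication, but let the client models drift apart.

Mills *et al.* [1] proposed decaying $K$ during training. On neural networks their schedules could reach better models than both dSGD and fixed $K$. Their analysis assumes strong convexity, and they left optimal schedules for nonconvex objectives to future work. Three questions arise:

- *Solution quality:* can the schedule of $K$ decide whether FedAvg ends near a global minimum?
- *Necessity:* could a better server optimiser achieve the same with fixed $K$?
- *Shape:* how quickly should $K$ fall?

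Global minimisation is intractable without some structure. We study clients that are individually benign: each is convex except where its own loss is already low. This does not make the global objective benign, because the low-loss ripples of one client can cancel the slope of another far from the optimum. Our contributions are as follows.

- We bound the *global* suboptimality of the last FedAvg iterate, allowing client sampling and stochastic gradients (Theorem 1). The bound does not depend on the dimension.
- We derive a schedule that decays linearly and then geometrically (Theorem 2). Its error is optimal up to one logarithm among all servers that see only averaged updates, whatever their schedules for $K$ and $\eta$ (Theorem 3(a)).
- We show that any such server that skips a range of values of $\eta K$ needs exponentially many rounds to avoid a polynomially larger error (Theorem 3(b)). This covers fixed $K$, step decay, and centralised first-order methods.
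- We show that FedAvg must pass through these values in decreasing order and at a roughly geometric pace (Theorem 4). In particular, the cube-root schedule of [1] is polynomially suboptimal in the worst case.

Section 2 reviews related work. Section 3 gives the convergence analysis and the schedule, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

We review analyses of FedAvg, algorithms derived from it, and related results on centralised training.

### 2.1 Analysis of FedAvg

Karimireddy *et al.* [3] analysed FedAvg under bounded gradient dissimilarity, and Patel *et al.* [4], [5] gave upper and lower bounds for convex clients. Wang and Joshi [6] and Mills *et al.* [1] derived decreasing schedules by repeatedly optimising an upper bound, whereas Qin *et al.* [7] argued for increasing ones. The bound in [1] depends on the schedule only through $\sum_rK_r$ and $\sum_rK_r^3$, so for given numbers of rounds and steps it is smallest for constant $K$. Bao *et al.* [8] showed that local steps help a convolutional network learn features under a specific data model.

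The general nonconvex guarantees in these works concern stationary points. To our knowledge, no earlier work identifies an optimal schedule of $K$ for global minimisation in the presence of spurious minima.

### 2.2 Novel FL Algorithms

SCAFFOLD [3] corrects client-drift with control variates. Reddi *et al.* [9] replace averaging with an adaptive server optimiser. FedChain [10] switches once from a local-update method to a global-update method.

An exact drift correction makes every stationary point of the global objective a fixed point, including the spurious ones. Our lower bounds show that a server optimiser, or a single switch from FedAvg to dSGD, cannot replace gradual decay either.

### 2.3 Datacentre Training

Our global objectives are uniformly close to convex functions. Simulated annealing minimises such functions when the perturbation shrinks with the dimension [11], and a restriction of this kind is unavoidable [12], [13]. Graduated optimisation smooths the objective explicitly [14]. Closest in spirit, Ozgul *et al.* [15] showed that decaying $\eta$ can accelerate global optimisation by noisy SGD exponentially. For convex problems, geometric [16] and linear [17] decay of $\eta$ are known to benefit the last iterate.

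The mechanism studied here needs no noise and no explicit smoothing. Our proofs borrow the Moreau envelope as a potential [19], a moving comparison point [17], suffix averaging [18], hiding a random direction [12], [13], and the sawtooth ratchet [21].

## 3 FedAvg with Decaying Local Steps

We now state the problem, analyse a general schedule, and optimise the result.

### 3.1 Problem Setup

Clients $c=1,\dots,C$ have objectives $f_c:\mathbb R^d\to\mathbb R$ and weights $p_c$ that sum to one. The goal is to minimise
$$F(x)=\sum_c p_cf_c(x),\qquad F^*=\inf_xF(x).$$
We call $F(x)-F^*$ the *error* of $x$.

**Algorithm 1: Federated Averaging [2].** Start from $x_0=0$. In round $r=1,\dots,R$:

1. Each participating client takes $K_r$ SGD steps with learning rate $\eta$, starting from $x_{r-1}$.
2. The server adds the mean of the clients' displacements to $x_{r-1}$, giving $x_r$.

We call $h_r=\eta K_r$ the *horizon* of round $r$. Two forms of participation are covered. Under *sampling*, $N\ge3$ clients are drawn independently with probabilities $p_c$. Under *full participation*, all clients use exact gradients and the mean is weighted by $p_c$. To model finite precision, the mean may carry an arbitrary error of norm at most $\tau\geq0$.

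### 3.2 Runtime Model of FedAvg

Following [1], each round costs $T_{\rm com}$ seconds of communication and each local step costs $\beta$ seconds. The runtime is
$$W=R\,T_{\rm com}+\beta\sum_rK_r .$$

### 3.3 Convergence Analysis

**Assumption 1:** Each $f_c$ is $L$-smooth, meaning that $\nabla f_c$ is $L$-Lipschitz.

**Assumption 2:** For each client there are a convex $L$-smooth function $g_c$ with finite infimum $g_c^*$, and a number $\nu_c\ge0$, such that
$$f_c(x)=g_c(x)\quad\text{if } g_c(x)>g_c^*+\nu_c,\qquad\quad g_c^*\le f_c(x)\le g_c^*+\nu_c\quad\text{otherwise}.$$
Moreover $\sum_cp_c\nu_c\le\nu$.

Convex clients that are bounded below satisfy this with $\nu_c=0$. Any smooth client with values in $[0,\nu_c]$ satisfies it with $g_c=0$. All clients may be nonconvex at once, and the algorithm never uses the $g_c$.

**Assumption 3:** The function $G=\sum_cp_cg_c$ has a minimiser of norm at most $D$. For some $B\ge1$ and $\zeta\ge0$,
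$$\sum_cp_c\|\nabla g_c(x)\|^2\le B\|\nabla G(x)\|^2+\zeta^2\quad\text{for all }x.$$

This is the dissimilarity condition of [3], applied only to the $g_c$. For example, if a fraction $p$ of the clients share one convex objective and the others are bounded, it holds with $B=1/p$ and $\zeta=0$.

**Assumption 4:** Given the past, stochastic gradients are unbiased and have variance at most $\sigma^2$. Different participants in a round use independent randomness.

**Theorem 1:** *Let Assumptions 1–4 hold, with $\eta\le1/L$, $\tau^2\le\eta\nu$ and $R\geq1$. Fix $H_R\in(0,1/L]$ and define the remaining horizons by $H_{r-1}=H_r+h_r$. If*
$$h_r\le\frac{H_{r-1}}{6B}\quad\text{for all }r, \tag{1}$$
*then*
$$\mathbb E[F(x_R)]-F^*\le\frac{D^2}{H_0}+24\nu R+2\zeta^2\sum_{r=1}^R\frac{h_r^2}{H_{r-1}}+Z, \tag{2}$$
*where $Z=10\eta\sigma^2\sum_r(1+Lh_r+\ln K_r)$.*

**Proof:** See Appendix A.2.

**Remark 1.1: why decay helps.** In its nonconvex region a client has only $\nu_c$ of loss left to lose. With exact gradients it therefore moves $\mathcal O(\sqrt{\nu_ch})$ there, however steep the ripples are. Progress along a convex slope is proportional to $h$, so long rounds overpower the ripples. They leave a displacement of order $\sqrt{\nu h}$, which the shorter rounds that follow repair. Condition (1) reserves enough time for this.

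**Remark 1.2: cost of rounds.** The bound grows with $R$. Theorem 4(b) shows that this effect is real.

### 3.4 Optimal Values of $K_r$

A round with remaining horizon $H$ adds about $\nu+\zeta^2h^2/H$ to (2) and uses up $h$. The cost per unit of horizon is smallest at $h=\sqrt{\nu H}/\zeta$, subject to (1). For $\nu>0$ we therefore define
$$\epsilon_*=B\nu+(\zeta^2D^2\nu)^{1/3},\qquad H_0=\frac{D^2}{\epsilon_*},$$
$$K_r=\left\lfloor\frac1\eta\min\left\{\frac{H_{r-1}}{6B},\frac{\sqrt{\nu H_{r-1}}}{\zeta}\right\}\right\rfloor,\qquad H_r=H_{r-1}-\eta K_r. \tag{3}$$
Training stops at the first $R$ with $H_R\le1/L$. Division by $\zeta=0$ gives $+\infty$.

**Theorem 2:** *Let Assumptions 1–4 hold, with $\nu>0$, $\epsilon_*<LD^2$, $\tau^2\le\eta\nu$ and*
$$\eta\le\eta_0=\min\left\{\frac1{6BL},\frac{\sqrt{\nu/L}}{\zeta}\right\}.$$
*Schedule (3) is non-increasing and satisfies*
$$R\le1+12B\ln\frac{LD^2}{\epsilon_*}+4\left(\frac{\zeta D}{\nu}\right)^{2/3},$$
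$$\mathbb E[F(x_R)]-F^*\le105\,\epsilon_*+312\,B\nu\ln\frac{LD^2}{\epsilon_*}+Z .$$
*The term $Z$ vanishes if $\sigma=0$, and tends to zero as $\eta\to0$ otherwise.*

**Proof:** See Appendix A.3.

**Remark 2.1: shape of the schedule.** While $H>36B^2\nu/\zeta^2$, the value of $\sqrt H$ falls by a nearly constant amount per round, so $K_r$ decays linearly. After that it decays geometrically.

**Remark 2.2: runtime.** For $\zeta=\sigma=0$ and $\eta=\eta_0$,
$$W\le\left(1+12B\ln\frac{LD^2}{B\nu}\right)T_{\rm com}+\frac{6LD^2}{\nu}\,\beta .$$
Producing the same horizons by holding $K=K_1$ and decaying $\eta$ takes a logarithmic factor more local steps.

**Remark 2.3: exact minimisers.** Under full participation with $\tau=0$, further rounds with $K=1$ are gradient descent on $F$. If $F$ has no spurious stationary point whose error is within the bound of Theorem 2, every limit point is then a global minimiser.

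## 4 Worst-Case Evaluation

We now compare schedule (3) with its alternatives. In this section participation is full, and a *problem* is a set of clients satisfying Assumptions 1–3 with given $L,D,B,\zeta$ and $\nu>0$.

### 4.1 General Servers

In each round a *general server* chooses a point to broadcast, a learning rate $\eta_r\le1/L$ and a number of steps $K_r$. It receives the value of $F$ at that point and the mean client displacement. A mean displacement of norm at most $\tau$ is rounded to zero. After $R$ rounds the server outputs a point.

Its choices may be adaptive and random, and its computation is unlimited. All its points have norm at most $\rho$, for an arbitrary fixed $\rho$. FedAvg with schedule (3) is such a server for a value of $\rho$ independent of $d$ (Appendix A.3).

### 4.2 Limits of Every Server

**Theorem 3:** *Let $B\ge2$, $\tau>0$ and $\omega=\min\{\tau/2,\ \nu/(10LD)\}$. Consider a general server with*
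$$R+1\le\tfrac14\exp\!\left(\frac{d\,\omega^2}{2\rho^2}\right).$$

*(a) If $\epsilon_*\le D\sqrt{L\nu}$, there is a two-client problem on which its error is at least $\epsilon_*/40$ with probability at least $1/2$.*

*(b) Let $1/L\le h_-<h_+\le D^2/(B^2\nu)$ and $Q=h_+/h_-$, with $\tau\ge\sqrt{\nu/L}\,e^{-Q/2}$. Suppose the server never uses a horizon $\eta_rK_r$ in $(h_-,h_+)$. Then there is a two-client problem with $\zeta=0$ on which, with probability at least $1/2$, its error is at least*
$$B\nu\left(\frac{\sqrt Q}{96}-1\right).$$

**Proof:** See Appendix A.4.

**Remark 3.1: optimality.** Part (a) matches Theorem 2 up to a constant in the term $(\zeta^2D^2\nu)^{1/3}$, and up to one logarithm in the term $B\nu$. For $K=1$, part (b) gives error at least $D\sqrt{L\nu}/96-B\nu$. The condition in (a) thus asks that $\epsilon_*$ not exceed the order of the centralised lower bound.

**Remark 3.2: role of Assumption 2.** It would not suffice to assume $|f_c-g_c|\le\nu_c$. The function $F$ constructed for (b) is within $\nu$ of a convex function and flat on a slab around the origin. If every client had $F$ as its objective, no local step would move inside that slab.

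### 4.3 Order and Pace of the Decay

Theorem 3(b) says that all scales of the horizon must be used. The next result constrains how FedAvg uses them.

**Theorem 4:** *Let $B\ge3$ and $\tau=0$. Run Algorithm 1 with any schedule $(\eta_r,K_r)_{r\le R}$ such that $\eta_r\le1/L$.*

*(a) Let $1/L\le h_-<h_+\le D^2/(4\nu)$ and $Q=h_+/h_-$. Suppose that no round has horizon above $h_-$, or that the last such round has horizon at least $h_+$. Then some problem has final error at least $2\nu(\sqrt Q/96-1)$.*

*(b) Let $h\ge2^{14}/L$. Suppose that $n$ rounds with horizon in $[h/2,h]$ come after all rounds with horizon above $h$. Then some problem has final error at least $\nu(n/432-1)$.*

*Both problems are one-dimensional and have $\zeta=0$.*

**Proof:** See Appendix A.5.

**Remark 4.1: geometric decay is forced.** Suppose a schedule guarantees error $\alpha\nu$ with $\alpha\geq1$. By (a), it contains a decreasing subsequence that crosses the range from $D^2/\nu$ to $1/L$ with ratios $\mathcal O(\alpha^2)$. If it is non-increasing, then by (b) it spends $\mathcal O(\alpha)$ rounds on each halving of the horizon above $2^{14}/L$.

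### 4.4 Results

**Corollary 4.1:** *Let $B=3$, $\zeta=0$, and let $M=LD^2/\nu$ be large. The worst-case errors are as in Table 1. Rows for general servers use $\tau=\sqrt{\eta_0\nu}$ and the round limit of Theorem 3.*

**Proof:** See Appendix A.6.

**Table 1:** Worst-case error in units of $\nu$. The first four schedules are named as in [1].

| Schedule | Server | Error$/\nu$ |
|---|---|---|
| dSGD ($K=1$, any $\eta_r\le 1/L$) | general | $\Omega(M^{1/2})$ |
| $K\eta$-fixed | general | $\Omega(M^{1/4})$ |
| $K_r$-step (two preset values) | general | $\Omega(M^{1/6})$ |
| $K_r$-rounds, $\lceil K_0r^{-1/3}\rceil$ | exact averaging | $\Omega(M^{3/13})$ |
| **Schedule (3)** | averaging | $\mathcal O(\log M)$ |
| Any schedule | general | $\Omega(1)$ |

The lower bounds hold however the parameters of each schedule are tuned. They are worst-case statements and do not conflict with the experiments in [1].

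## 5 Conclusion

We studied FedAvg for clients that are convex except at low loss. Decaying $K$ brings the model near the global minimum, with an error that is optimal up to one logarithm among servers that see only averaged updates. With fixed $K$ and $\eta$, such servers need exponentially many rounds to match it. Whether the logarithm is necessary remains open. We have not optimised the dependence on gradient noise, and our lower bounds do not cover servers that inspect individual clients or small cohorts. Extending the analysis to clients that are also nonconvex at high loss, as deep networks are, requires a different structural assumption.

## References

[1] J. Mills, J. Hu, and G. Min, "Faster federated learning with decaying number of local SGD steps," arXiv:2305.09628, 2023.

[2] H. B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

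[3] S. P. Karimireddy *et al.*, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] K. K. Patel *et al.*, "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," *COLT*, 2024.

[5] K. K. Patel *et al.*, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[6] J. Wang and G. Joshi, "Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD," *MLSys*, 2019.

[7] T. Qin, S. R. Etesami, and C. A. Uribe, "The role of local steps in local SGD," arXiv:2203.06798, 2022.

[8] Y. Bao *et al.*, "Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective," *ICML*, 2024.

[9] S. Reddi *et al.*, "Adaptive federated optimization," *ICLR*, 2021.

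[10] C. Hou *et al.*, "FedChain: Chained algorithms for near-optimal communication cost in federated learning," *ICLR*, 2022.

[11] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," *COLT*, 2015.

[12] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," *NeurIPS*, 2015.

[13] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *NeurIPS*, 2016.

[14] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "On graduated optimization for stochastic non-convex problems," *ICML*, 2016.

[15] G. Ozgul *et al.*, "Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions," arXiv:2611.12769, 2026.

[16] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," *NeurIPS*, 2019.

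[17] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[18] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[19] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[21] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, 2002.

## Appendix A: Proof of Theorems

### A.1 Key Lemmas

The first lemma splits a client's output into a part that behaves like convex SGD and a small remainder.

**Lemma 1:** *Let client $c$ take $K$ steps from a fixed point $x$, with $\eta\le1/L$ and $h=\eta K$. Its output can be written as $y+\delta$, where for every fixed $z$,*
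$$\mathbb E\|y-z\|^2+2h\,\mathbb E g_c(y)\le\|x-z\|^2+2h\left[g_c(z)+\nu_c+\eta\sigma^2(1+\ln K)\right], \tag{4}$$
$$\mathbb E\|\delta\|^2\le h\left[4\nu_c+2\eta\sigma^2(1+Lh)\right]. \tag{5}$$

**Proof:** Write the local iterates as $x^{t+1}=x^t-\eta(\nabla f_c(x^t)+\xi^t)$, with $x^0=x$. Let $J$ be the first $t\le K$ with $g_c(x^t)\le g_c^*+\nu_c$, or $J=K$ if there is none. Set
$$y^t=x^{\min\{t,J\}},\qquad y=y^K,\qquad \delta=x^K-y.$$

Let $z$ be determined by time $t$. If $t<J$, then $\nabla f_c(x^t)=\nabla g_c(x^t)$. Smoothness and convexity give
$$\begin{aligned}g_c(x^{t+1})-g_c(z)&\le\langle\nabla g_c(x^t),x^{t+1}-z\rangle+\tfrac L2\|x^{t+1}-x^t\|^2\\&\le\frac{\|x^t-z\|^2-\|x^{t+1}-z\|^2}{2\eta}-\langle\xi^t,x^{t+1}-z\rangle .\end{aligned}$$
The noise term contributes at most $\eta\sigma^2$ in conditional expectation.

If $J\le t<K$, then $y^{t+1}=y^t$ and $g_c(y^{t+1})-g_c(z)\le\nu_c$. This difference is at most zero when $z=y^j$ for some $j\le t$.

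Let $a_t=\mathbb Eg_c(y^t)$, and let $S_j$ be the mean of $a_j,\dots,a_K$. Summing over $0\le t<K$ with fixed $z$ gives
$$S_1\le g_c(z)+\frac{\|x-z\|^2-\mathbb E\|y-z\|^2}{2h}+\nu_c+\eta\sigma^2 .$$
Summing over $j\le t<K$ with $z=y^j$ gives $S_{j+1}\le a_j+\eta\sigma^2$. Hence
$$S_{j+1}-S_j=\frac{S_{j+1}-a_j}{K-j+1}\le\frac{\eta\sigma^2}{K-j+1}.$$
Thus $a_K=S_K\le S_1+\eta\sigma^2\ln K$, which proves (4).

Assumption 2 gives $f_c(x^J)-f_c(x^K)\le\nu_c$. Summing the descent inequality for $f_c$ from time $J$ onwards yields
$$\eta\,\mathbb E\sum_{J\le t<K}\|\nabla f_c(x^t)\|^2\le2\nu_c+Lh\eta\sigma^2 .$$
Split $\delta$ into its gradient and noise sums. Cauchy–Schwarz for the first and orthogonality of martingale increments for the second give
$$\mathbb E\|\delta\|^2\le2h(2\nu_c+Lh\eta\sigma^2)+2h\eta\sigma^2,$$
which is (5). ∎

Our potential is the Moreau envelope of $G$, with the remaining horizon as its parameter:
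$$G_H(x)=\min_z\left\{G(z)+\frac{\|x-z\|^2}{2H}\right\}.$$

**Lemma 2:** *Let $\eta\le1/L$, $\tau^2\le\eta\nu$ and $h=\eta K\le H/(6B)$. One round from a fixed point $x$ produces $x^+$ with*
$$\mathbb E\,G_{H-h}(x^+)\le G_H(x)+11\nu+\frac{\zeta^2h^2}H+5\eta\sigma^2(1+Lh+\ln K).$$

**Proof:** Draw $c$ with probability $p_c$, and take $y,\delta$ from Lemma 1. Put $\bar y=\mathbb Ey$ and $v=\mathbb E\|y-\bar y\|^2$. Let $w$ attain the minimum in $G_{2Bh}(\bar y)$, so that $\bar y-w=2Bh\nabla G(w)$. By convexity, Young's inequality and Assumption 3,
$$\begin{aligned}\mathbb Eg_c(y)&\ge G(w)+\langle\nabla G(w),\bar y-w\rangle+\mathbb E\langle\nabla g_c(w),y-\bar y\rangle\\&\ge G(w)+2Bh\|\nabla G(w)\|^2-h\left(B\|\nabla G(w)\|^2+\zeta^2\right)-\frac v{4h}\\&=G(w)+\frac{\|\bar y-w\|^2}{4Bh}-h\zeta^2-\frac v{4h}.\end{aligned}$$
Define
$$A=\|\bar y-z\|^2+\frac{\|\bar y-w\|^2}{2B},\qquad e=\nu+h\zeta^2+\eta\sigma^2(1+\ln K).$$
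Averaging (4) over $c$ and inserting the bound above gives, for every $z$,
$$A+\frac v2+2hG(w)\le\|x-z\|^2+2h\,[G(z)+e]. \tag{6}$$

Now let $z$ attain the minimum in $G_H(x)$. Put $\theta=h/H$ and $z'=(1-\theta)z+\theta w$. Divide (6) by $2H$, add $(1-\theta)G(z)$ to both sides, and use convexity of $G$:
$$G(z')+\frac A{2H}+\frac v{4H}\le G_H(x)+\theta e. \tag{7}$$
Since $(1+2B)\theta\le1/2$, Cauchy–Schwarz gives
$$\|\bar y-z'\|^2\le\left[(1-\theta)^2+2B\theta^2\right]A\le(1-3\theta/2)A.$$

Let $\hat y$ be the server's mean of the vectors $y$. Under either form of participation, $\mathbb E\hat y=\bar y$ and $\mathbb E\|\hat y-\bar y\|^2\le v/3$. With $H'=H-3h/2\ge3H/4$, it follows that
$$\frac{\mathbb E\|\hat y-z'\|^2}{2H'}\le\frac A{2H}+\frac v{4H}. \tag{8}$$
As $H-h=H'+h/2$, Cauchy–Schwarz also gives
$$G_{H-h}(x^+)\le G(z')+\frac{\|x^+-z'\|^2}{2(H-h)}\le G(z')+\frac{\|\hat y-z'\|^2}{2H'}+\frac{\|x^+-\hat y\|^2}{h}. \tag{9}$$
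The vector $x^+-\hat y$ is the mean of the remainders $\delta$ plus the precision error. By (5) and $\tau^2\le h\nu$,
$$\frac{\mathbb E\|x^+-\hat y\|^2}{h}\le\frac{2\mathbb E\|\delta\|^2+2\tau^2}{h}\le10\nu+4\eta\sigma^2(1+Lh).$$
Combining this with (7)–(9) and $\theta\le1/6$ proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $G^*=\min G$. Assumption 3 gives $G_{H_0}(x_0)-G^*\le D^2/(2H_0)$. Applying Lemma 2 conditionally in each round gives
$$\mathbb EG_{H_R}(x_R)-G^*\le\frac{D^2}{2H_0}+11\nu R+\zeta^2\sum_r\frac{h_r^2}{H_{r-1}}+\frac Z2 .$$

To remove the envelope, let $z$ attain the minimum in $G_H(x)$ and put $q=\|\nabla G(z)\|^2$. Since $x-z=H\nabla G(z)$, smoothness gives
$$G(x)-G_H(x)\le\tfrac H2(1+LH)\,q,\qquad G_H(x)-G^*\ge\frac q{2L}+\frac{Hq}2=\frac{(1+LH)\,q}{2L}.$$
Hence $G(x)-G^*\le(1+LH)(G_H(x)-G^*)$, and the factor is at most 2 for $H=H_R$.

Finally, Assumption 2 gives $|F-G|\le\nu$, so $F(x)-F^*\le G(x)-G^*+2\nu$. This proves (2). ∎

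### A.3 Proof of Theorem 2

While $H_{r-1}>1/L$, the argument of the floor in (3) is at least one, because $\eta\le\eta_0$. Thus $h_r$ lies between half of the minimum in (3) and that minimum. So (1) holds and $\zeta^2h_r^2/H_{r-1}\le\nu$. The schedule is non-increasing because $H_r$ decreases.

When the first term attains the minimum, $H_r\le(1-\frac1{12B})H_{r-1}$. There are at most $1+12B\ln(LH_0)$ such rounds. In any other round,
$$\sqrt{H_{r-1}}-\sqrt{H_r}\ge\frac{h_r}{2\sqrt{H_{r-1}}}\ge\frac{\sqrt\nu}{4\zeta}.$$
There are at most $4\zeta\sqrt{H_0/\nu}\le4(\zeta D/\nu)^{2/3}$ of these. This proves the bound on $R$.

Theorem 1 now bounds the error by $\epsilon_*+26\nu R+Z$. The stated bound follows from $\nu+4(\zeta^2D^2\nu)^{1/3}\le4\epsilon_*$. Also
$$Z\le10\eta\sigma^2\left[LH_0+R\,(1+\ln(H_0/\eta))\right],$$
which tends to zero with $\eta$, since the bound on $R$ does not involve $\eta$. ∎

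Under full participation, apply (5) and (6) with $z$ a minimiser of $G$. Each round then increases the distance to $z$ by at most $\sqrt{2h(\nu+h\zeta^2)}+3\sqrt{h\nu}$. The iterates are therefore bounded independently of $d$, as stated in Section 4.1.

### A.4 Proof of Theorem 3

*Construction.* Write $(s)_+=\max\{s,0\}$. Given $V,\ell>0$ and an integrable $L$-Lipschitz function $\psi\ge0$, define
$$\phi(s)=\min\{V,L(\ell-s)_+\},\qquad g(s)=\int_s^\infty\phi,\qquad b(t)=\int_t^\infty\psi .$$
Let $u$ be a unit vector, $0<p\le1/2$ and $a=p/(1-p)$. Use the coordinates $s=\langle u,x\rangle$ and $t=-s/a$. The two clients are
$$f_1(x)=g(s)\ \text{ with weight }p,\qquad f_2(x)=a^2b(t)\ \text{ with weight }1-p.$$
Both are $L$-smooth, and $f_1$ is convex. Take $g_1=f_1$ and $g_2=0$. Since $(1-p)a^2=pa\le2p^2$, Assumptions 2 and 3 hold provided that
$$2p^2\int\psi\le\nu,\qquad\ell\le D,\qquad\text{and either } p=1/B\text{ or }pV^2\le\zeta^2. \tag{10}$$

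The local steps are $s\mapsto s+\eta\phi(s)$ and $t\mapsto t+\eta\psi(t)$. Let $T_g$ and $T_b$ be their $K$-fold iterates. The mean displacement is $mu$, where
$$m=p\left[(T_g(s)-s)-(T_b(t)-t)\right].$$
Note that $p|s-t|=|s|$.

Call the set $\{|s|\le\omega\}$ the *slab*. In both parts we will have $pV\ge\nu/(10D)$, so $|s|,|t|\le V/L$ on the slab. We will also have $\phi=\psi=V$ on $[-V/L,V/L]$, so $F$ is constant on the slab. It remains to show that $|m|\le\tau$ there and that the error there is large.

*Part (a).* Let $E=\max\{B\nu,(\zeta^2D^2\nu)^{1/3}\}$, so that $\epsilon_*/2\le E\le\epsilon_*$. Set
$$p=\frac\nu E,\qquad\ell=D,\qquad V=\frac{E^2}{10\nu D},\qquad\psi(t)=\min\{\phi(t),(2V+Lt)_+\}.$$
Then $V\le LD/10$ and $pV=E/(10D)$. Also $\int\psi\le1.2VD$, so $2p^2\int\psi\le0.24\nu$. If $E=B\nu$ then $p=1/B$, and otherwise $pV^2=\zeta^2/100$. Thus (10) holds.

On $[-V/L,\infty)$ we have $\psi=\phi$, and hence $T_b=T_g$. This map is non-decreasing and 1-Lipschitz, so $s\mapsto T_g(s)-s$ is also 1-Lipschitz. On the slab, therefore, $|m|\le p|s-t|=|s|\le\tau$.

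On the slab we also have $g(s)\ge V(\ell-2V/L)$ and $\sup b-b(t)\le3V^2/L$. Since $a\le1$,
$$F(x)-F(\ell u)\ge pV(\ell-5V/L)\ge\frac E{20}\ge\frac{\epsilon_*}{40}.$$

*Part (b).* We may assume $\sqrt Q>96$, as the claim is otherwise trivial. Set
$$p=\frac1B,\qquad V=\frac B4\sqrt{\frac\nu{h_-}},\qquad V'=\frac V{\sqrt Q},\qquad\ell=\frac{V'h_+}6\ge16Vh_-,$$
$$\psi(t)=\min\Big\{L(\ell-t)_+,\ L(t+2\ell)_+,\ \max\{V',\,V-L(|t|-2Vh_-)_+\}\Big\}.$$
The function $\psi$ is at most $V$, is supported on $[-2\ell,\ell]$, and exceeds $V'$ only where $|t|\le3Vh_-$. Thus
$$\int\psi\le6V^2h_-+3V'\ell=6.5V^2h_-,$$
and $2p^2\int\psi\le13\nu/16$. Also $\ell=B\sqrt{\nu h_+}/24\le D$, so (10) holds. The bound on $h_+$ gives $pV\ge B\nu\sqrt Q/(4D)\geq\nu/(10D)$.

First suppose $h\le h_-$ and $|s|,|t|\le V/L$. Both trajectories stay in $[-Vh_-,2Vh_-]$, where $\phi=\psi=V$. Hence $m=0$.

Next suppose $h\ge h_+$ and $s,t\in[-\ell,\ell]$. On this interval, at distance $\Delta$ from $\ell$, both speeds lie between $\min\{V',L\Delta\}$ and $L\Delta$. So neither trajectory passes $\ell$. Each comes within $V'/L$ of $\ell$ after a horizon of at most $2\ell/V'+\eta\le h_+/2$. From then on its distance shrinks by the factor $1-\eta L$ per step. As $Lh_+\ge Q$,
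$$|T_g(s)-T_b(t)|\le\frac VL\,e^{-Q/2}. \tag{11}$$
On the slab this gives $|m|\le|s|+\frac14\sqrt{\nu/L}\,e^{-Q/2}\le\tau$.

Finally, $pV^2h_-=B\nu/16$. Whenever $|s|\le V/L$, it follows that
$$F(x)-F(\ell u)\ge pV(\ell-2V/L)-\nu\ge B\nu\left(\frac{\sqrt Q}{96}-1\right). \tag{12}$$

*Hiding the direction.* Draw $u$ uniformly from the unit sphere. The spherical cap bound [20, Lemma 2.2] states that $\Pr(\langle u,e\rangle\ge\gamma)\le e^{-d\gamma^2/2}$ for any unit vector $e$ and $0\le\gamma<1$.

Run the server with every reply equal to a zero displacement and the value $F(0)$, which does not depend on $u$. Its $R$ broadcast points and its output are then independent of $u$. By a union bound, they all lie in the slab with probability at least
$$1-2(R+1)e^{-d\omega^2/(2\rho^2)}\ge\frac12.$$
On this event all the replies are correct, so the true run is identical and its output lies in the slab. By averaging, some fixed $u$ achieves probability at least $1/2$ over the server's own randomness. ∎

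### A.5 Proof of Theorem 4

*Part (a).* Use the problem from Theorem 3(b) with $B=2$, $d=1$ and $u=1$. It also satisfies Assumption 3 for every larger $B$. Here $t=-s$, and a round maps $s$ to $(T_g(s)-T_b(-s))/2$. The iterates therefore stay in $[-\ell,\ell]$.

Training starts at $s=0$, and by (11) every round with horizon at least $h_+$ ends with $|s|\le V/L$. Rounds with horizon at most $h_-$ do not move such a point. So the final point has $|s|\le V/L$, and (12) applies.

*Part (b).* Set
$$V=\sqrt{\frac\nu{3h}},\qquad P=4Vh,\qquad\Lambda=4V\sqrt{h/L}\le\frac{Vh}{32}.$$
Let $\psi$ be the $P$-periodic function equal to $V-L(\Lambda/2-|x|)_+$ on $[-P/2,P/2]$. It equals $V$ except on one open interval of length $\Lambda$ per period, which we call a *dip*. Its mean is zero because $L\Lambda^2/4=VP$. Take three clients of weight $1/3$, with
$$f_1'(x)=\min\{V/2,L(x)_+\},\qquad f_2'(x)=-\psi(x-P/4),\qquad f_3'(x)=-\psi(x+P/4).$$
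Client 1 is convex and minimised at 0. Clients 2 and 3 are periodic, and each varies by at most $VP=4\nu/3$. Assumptions 1–3 thus hold with $\sum_cp_c\nu_c\le8\nu/9$, $B=3$ and $\zeta=0$.

Every local step is a non-decreasing map, because $\eta_r\le1/L$. So a periodic client that starts outside its dips never moves left, and from any start it moves left by at most $\Lambda$. The origin lies outside all dips and is stationary for client 1. Hence all global iterates are nonnegative.

Consider a round from $x$ with horizon $h'\le h$. The interval $[x,x+Vh]$ meets the dips of at most one client, so the other periodic client moves right by exactly $Vh'$. Client 1 moves left by at most $Vh'/2$. The round map $\Phi$ therefore satisfies
$$\Phi(x)\ge x+\frac{Vh'}6-\frac\Lambda3\quad\text{for all }x,\qquad\Phi(x)\ge x\quad\text{outside the dips}.$$
As $\Phi$ is non-decreasing, any sequence of such rounds moves the iterate left by at most $\Lambda$ in total.

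Each of the $n$ rounds, together with the shorter rounds that follow it, thus gains at least $Vh/12-4\Lambda/3\ge Vh/24$. So $x_R\ge nVh/24$, and
$$F(x_R)-F(0)\ge\frac13\left(\frac{Vx_R}2-\frac{V^2}{8L}\right)-\frac{8\nu}9\ge\nu\left(\frac n{432}-1\right).\qquad∎$$

### A.6 Proof of Corollary 4.1

The last two rows follow from Theorems 2 and 3(a).

With $K=1$, no horizon lies in $(1/L,D^2/(9\nu))$. A set of $j$ preset horizons misses some subinterval of this range with ratio $Q\ge(M/9)^{1/(j+1)}$. For large $M$ the condition on $\tau$ holds, so Theorem 3(b) gives the first three rows.

For the fourth row, suppose that $K_r=\lceil K_0r^{-1/3}\rceil$, with integer $K_0$, guarantees error at most $\epsilon>0$. Put $\alpha=1+\epsilon/\nu$ and $Q=(96\alpha)^2$. If $Q>M/4$ the claim follows at once. Otherwise, apply Theorem 4(a) at both ends of its range. It shows that $\eta K_0>D^2/(4\nu Q)$, and that training continues until the horizon is below $Q/L$.

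Let $K'=\lceil2Q/(\eta L)\rceil$ and $h=\eta K'$. Then $2^{14}/L\le2Q/L\le h\le3Q/L$, and
$$k:=(K_0/K')^3\ge\left(\frac M{12Q^2}\right)^3 .$$
Every round $r\in[k,8k]$ is executed and has horizon in $[h/2,h]$. Theorem 4(b) gives $7k-1\le432\alpha$. Hence $M^3=\mathcal O(\alpha^{13})$, so $\epsilon/\nu=\Omega(M^{3/13})$. ∎
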